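# Hiding Needles in the Skin of an Avocado: Sharp Exponents for Ball Scans on Doubling Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta et al. (2017) localize group differences by scanning the ball subgraphs of a feature graph, under a growth condition they call the Avocado assumption. As stated, this condition amounts to volume doubling. We determine, up to powers of $\log D$, the best guarantees possible on graphs whose doubling constant and degrees are at most $D$. They are governed by one number,
$$\gamma=\frac{\log(1125/256)}{\log(75/32)}=1.738\ldots$$
The worst-case covering exponent of the balls is $D^{\gamma}$, where lattices suggest $\log D$. For independent Gaussian edge statistics and regions with at least $\log^2|E|$ edges, the worst-case critical value of the size-corrected scan is $D^{\gamma/2}$. On the worst graphs, *every* test needs that much signal beyond the size correction. These results rest on a geometric one: the optimal exponent in the annular decay inequality for such graphs is $D^{-\gamma}$.

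## 1. Introduction

A scan statistic searches many overlapping regions and must pay for the search. For intervals, boxes and Euclidean balls, the price is a term depending on the relative size of the region, plus a remainder of lower order (Dümbgen and Spokoiny, 2001; Walther, 2010; Arias-Castro et al., 2011). Mehta et al. (2017) carry this principle to balls in an abstract graph. Under their Avocado assumption, with constants $H$ and $S$, they state a covering bound with exponent $S+1$ and deduce that the critical value is $O(1)$.

*What does the constant hide?* A feature graph has no ambient space, so all guarantees must come from the growth constants. In $\mathbb R^d$ the doubling constant is $D=2^d$ and balls have $d+1$ parameters. One might therefore hope for a covering exponent of order $\log D$ and a critical value of order $\sqrt{\log D}$. We show that both can be exponentially larger, and we find the exact powers of $D$.

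*Thick spheres.* Balls with nearby centers differ substantially only when thin shells carry much of their volume. Colding and Minicozzi (1998), Buckley (1999) and Tessera (2007) proved that in a doubling geodesic space, a shell of relative width $t$ carries a fraction $O(t^\delta)$ of the ball, for some $\delta>0$. The standard argument compares a ball with a concentric one at least three times as large. That costs two doublings and gives at best $\delta\approx D^{-2}$.

Examples with small $\delta$ are known (Tessera, 2007; Björn et al., 2015), but we know of no earlier determination of the optimal power of $D$. Huang et al. (2018) showed that balls in a doubling metric can shatter arbitrarily many *points*. A statistical lower bound needs more: the balls must shatter sets holding much of the volume.

We contribute **(i)** an annular decay inequality with exponent about $D^{-\gamma}$, **(ii)** graphs showing that this is optimal, in which balls shatter about $D^\gamma$ sets that contain nearly all edges, and **(iii)** matching bounds, up to logarithmic factors, on covering exponents, critical values and minimax detection.

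Section 2 fixes the setting. Section 3 states the main theorem and the upper bounds, and Section 4 describes the examples. All proofs are in the Appendix.

## 2. Characterizing the Avocado Assumption

### 2.1 Ball Subgraphs

Let $G=(\mathcal V,E)$ be a finite connected simple graph. The ball $B(v,r)$ is the subgraph induced by the vertices within distance $r$ of $v$, and $V(v,r)=|E(B(v,r))|$. Let $\mathcal R$ be the family of balls of integer radius $r\ge1$. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Avocado; Mehta et al., 2017).** For all $v$ and all positive integers $r,r'$ with $r/2\le r'\le r$,
$$\frac{V(v,r')}{V(v,r)}\ge H\Big(1-\frac{V(v,r-r')}{V(v,r)}\Big)^S .$$

**Definition 2.** For $D\ge3$, the class $\mathcal G(D)$ consists of the graphs with maximum degree at most $D$ in which $V(v,2r)\le D\,V(v,r)$ for all $v$ and all integers $r\ge1$.

**Remark 3.** Every graph in $\mathcal G(D)$ satisfies Assumption 1 with $H=1/D$ and *any* $S\ge0$. Conversely, taking $r=2r'$ in Assumption 1 gives doubling with constant $\max(2,2^S/H)$. The degree bound is our addition. The upper bounds use it to control radii below one, and the lower bounds hold a fortiori without it.

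Following Mehta et al., put $\mathcal R(A)=\{R\in\mathcal R:A/2<|E(R)|\le A\}$ for $A\le|E|$. Let $N(A,\epsilon)$ be the least number of regions that approximate all of $\mathcal R(A)$ to within $\epsilon$ in
$$d(R_1,R_2)=1-\frac{|E_1\cap E_2|}{\sqrt{|E_1||E_2|}},\qquad E_i=E(R_i).$$
Since $|E_1\cap E_2||E_1\cup E_2|\le|E_1||E_2|\le|E_1\cup E_2|^2$, we have
$$\frac{|E_1\triangle E_2|}{2|E_1\cup E_2|}\le d(R_1,R_2)\le\frac{|E_1\triangle E_2|}{|E_1\cup E_2|}.\tag{1}$$

**Definition 4.** The *covering exponent* $\kappa(D)$ is the infimum of those $\kappa$ for which $N(A,\epsilon)\le C'(|E|/A)\epsilon^{-\kappa}$ holds throughout $\mathcal G(D)$, for all $A$ and $\epsilon\in(0,1)$. The *decay exponent* $\delta(D)$ is the supremum of those $\delta$ for which
$$V(v,r)-V(v,r-t)\le C'(t/r)^\delta\,V(v,r)$$
holds throughout $\mathcal G(D)$, for all $v$ and all integers $1\le t\le r$. In both cases $C'$ may depend on $D$ and on the exponent.

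### 2.2 Scan Statistics

We use the model in which Mehta et al. prove their theorem. The graph is fixed, and the standardized slope differences are independent variables $Z_e\sim N(\theta_e,1)$, $e\in E$. The null hypothesis is $\theta=0$. Let $\mathcal R^*$ be the balls with at least $\log^2|E|$ edges, and set
$$L_R=\frac{\sum_{e\in E(R)}(Z_e^2-1)}{\sqrt{|E(R)|}},\qquad \operatorname{pen}(R)=2\sqrt{\log\frac{|E|}{|E(R)|}},\qquad T^*=\max_{R\in\mathcal R^*}\big(L_R-\operatorname{pen}(R)\big).$$
The critical value $q_\alpha(G)$ is the upper $\alpha$-quantile of $T^*$ under the null. The signal in $R$ is $\Lambda_R=\sum_{e\in E(R)}\theta_e^2/\sqrt{|E(R)|}$.

**Definition 5.** The *minimax margin* $x_\alpha(G)$ is the infimum of those $x\ge0$ for which some level-$\alpha$ test has Type 2 error at most $\alpha$ whenever $\theta$ is supported on some $R\in\mathcal R^*$ with $\Lambda_R\ge\operatorname{pen}(R)+x$.

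## 3. Limits of the Size Correction

Throughout, $\Delta=75/32$ and $\Gamma=1125/256=\Delta^\gamma$. These numbers solve
$$\Gamma/\Delta^2=4/5,\qquad \Gamma^2/\Delta^3=3/2,\tag{2}$$
and $\Gamma/\Delta=15/8$. The notation $\tilde\Theta$ hides fixed powers of $\log D$.

**Theorem 6.** *Fix $\alpha\in(0,1/2)$. As $D\to\infty$,*
$$\delta(D)=\tilde\Theta(D^{-\gamma}),\qquad\kappa(D)=\tilde\Theta(D^{\gamma}),$$
*and, in the model of Section 2.2,*
$$\sup_{G\in\mathcal G(D)}q_\alpha(G)=\tilde\Theta(D^{\gamma/2}),\qquad\sup_{G\in\mathcal G(D)}x_\alpha(G)=\tilde\Theta(D^{\gamma/2}).$$

*Remarks.* By Remark 3, the covering exponent $S+1$ of Mehta et al. cannot hold under Assumption 1 as printed. Their proof applies the assumption also at radii $r'<r/2$. Requiring it there is a stronger hypothesis, about which we make no claim. Their conclusion $q_\alpha=O(1)$ does hold under the printed assumption when degrees are bounded, by Lemma 9 below.

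The positive half of Theorem 6 consists of three lemmas. In each, $G\in\mathcal G(D)$.

**Lemma 7.** *Let $\delta_0=cD^{-\gamma}/\log^2D$. Then $V(v,r)-V(v,r-t)\le2(t/r)^{\delta_0}V(v,r)$ for all $v$ and all integers $1\le t\le r$.*

The gain over $D^{-2}$ comes from sliding a ball along a geodesic. One move uses one comparison and two doublings, and scales the ball by $4/5$. Another uses two comparisons and three doublings, and scales it by $3/2$. Mixing the moves so that the scale stays fixed costs $\gamma$ doublings per comparison, by (2).

**Lemma 8.** *Let $\kappa_0=CD^\gamma\log^3D$ and $0<\epsilon\le1$. Some subfamily of $\mathcal R(A)$ with at most $(|E|/A)(2/\epsilon)^{\kappa_0}$ members approximates every member to within $\epsilon A$ edges in symmetric difference.*

**Lemma 9.** *For a constant $C_\alpha$ depending only on $\alpha$, we have $q_\alpha(G)\le C_\alpha\sqrt{\kappa_0}$ and $x_\alpha(G)\le2\max(q_\alpha(G),0)+C_\alpha$.*

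## 4. Graphs with Thick Spheres

A *network* is a finite connected graph whose edges are segments of rational length, each carrying mass of constant positive density. It is *$D$-doubling* if its measure satisfies $\mu(B(x,2\rho))\le D\mu(B(x,\rho))$ for all points $x$ and all $\rho>0$, with closed balls.

Let $n$ be a large integer and $D_0=\Delta^n$. We write $X\lesssim Y$ for $X\le n^CY$, and $X\asymp Y$ for $cY\le X\le CY$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in the other parameters.

**Proposition 10.** *There is an absolute constant $C_0$ with the following property. Let $\delta_1=n^{C_0}\Gamma^{-n}$. For large $n$ and every $t\in(0,1)$, there is an $n^{C_0}D_0$-doubling network $X(t)$ of mass one, with a root $o$, such that*
$$\mu\{x:1-t<\operatorname{dist}(o,x)\le1\}\ge(1-o(1))\,t^{\delta_1}.$$
*Moreover, all points lie within $1.01$ of $o$, and*
$$\mu(B(o,\rho))\le2\rho,\qquad \mu(B(x,\rho))\gtrsim\min(\rho,1)/D_0\ \text{ whenever }\operatorname{dist}(x,o)\le2\rho.\tag{3}$$

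Networks can be converted into ordinary graphs.

**Lemma 11.** *Let $X$ be a $D$-doubling network and $\eta\in(0,1)$. For all large and sufficiently divisible $N$, there are a graph $G_N\in\mathcal G(CD)$ and a projection $G_N\to X$ with these properties.*

1. *$G_N$ arises by replacing each edge of $X$ with a graph determined by that edge's length and density.*
2. *Distances from the vertices of $X$ are multiplied by exactly $N$.*
3. *As $N\to\infty$, the projected edge-counting measure, suitably scaled, converges weakly to a measure between $\mu$ and $(1+\eta)\mu$.*

Taking $t=2^{-m}$ with $m\ll1/\delta_1$ puts almost all of $X(t)$ in a shell of width $2^{-m}$. This leaves room for $2^m$ centers, each with its own pattern of tiny delays on the way to $m$ copies of $X(t)$.

**Theorem 12.** *For large $D$ there are $m\ge D^\gamma/\log^CD$ and arbitrarily large graphs in $\mathcal G(D)$ with the following property. There are disjoint edge sets $F_1,\dots,F_m$ of equal size, containing a fraction $1-o(1)$ of $E$ as $D\to\infty$. For every $J\subseteq\{1,\dots,m\}$, some ball contains each $F_j$ with $j\in J$ and has no edge in the others.*

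*Summary.* Doubling lets a sphere keep its mass through about $D^\gamma$ dyadic scales, and no more. Each of these scales can be turned into one binary degree of freedom for the balls.

## 5. Conclusions

On graphs with doubling constant and degrees at most $D$, balls can behave like a family with about $D^{1.738}$ parameters. In the independent Gaussian model, the size-corrected scan pays about $D^{0.869}$ for this, and no test pays less in the worst case, up to logarithmic factors. Substantially better guarantees therefore need more than the stated Avocado assumption. Our extremal graphs are very large, and we do not claim that estimated feature graphs resemble them. The exact logarithmic factors remain open.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 7

In this proof, $n=\lceil\log D\rceil$ and $M=700n$. Fix $v$ and $r$, and put $\Sigma(t)=E(B(v,r))\setminus E(B(v,r-t))$. We show that
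$$|\Sigma(t)|\le K\,|\Sigma(Mt)\setminus\Sigma(t)|\quad\text{if }Mt\le r,\qquad K=CnD^\gamma.\tag{4}$$
Iterating (4) gives $|\Sigma(t)|\le(1+1/K)^{-\lfloor\log_M(r/t)\rfloor}V(v,r)$, which implies the lemma.

**A sequence of radii.** Call $(a,b)\to(a',b')$ a *step of cost $j$* if
$$|a-a'|+a+2b+1\le2^jb'.$$
Let $s_0=100nt$, start at $(s_0+t,s_0)$, and perform $n$ rounds. A round starting at $(s+t,s)$ proceeds as follows.

- If $s\ge s_0$, step at cost 2 to $(s'+t,s')$, where $s'=\lceil(4s+t+1)/5\rceil$.
- If $s<s_0$, step at cost 2 to $(s+t,b')$, where $b'=\lceil(3s+t+1)/4\rceil$. Then step at cost 1 to $(s'+t,s')$, where $s'=2b'+t+1$.

The pairs $(a_i,b_i)$, $0\le i\le N$, so obtained have entries in $[s_0/2,3s_0]$ and satisfy $b_i+t\le a_i$.

Suppose there are $n_1$ rounds of the first kind and $n_2$ of the second. Then $N=n_1+2n_2$, and the total cost is $J=2n_1+3n_2$. A round multiplies $s$ by $4/5$ or $3/2$, up to a factor $1+O(1/n)$. Hence (2) gives
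$$N\log\Gamma-J\log\Delta=n_1\log\tfrac45+n_2\log\tfrac32=O(1),$$
so $J=\gamma N+O(1)$.

**Covering the shell.** For $e\in\Sigma(t)$, fix a geodesic to $v$ from an endpoint of $e$ farthest from $v$. Let $y_e(a)$ be its vertex at distance $a$ from that endpoint. The definition of a step and doubling give
$$\prod_{i<N}\frac{V(y_e(a_i),a_i+2b_i+1)}{V(y_e(a_i),b_i)}\le D^J\,\frac{V(y_e(a_N),b_N)}{V(y_e(a_0),b_0)}\le D^{J+3}.$$
Some factor is therefore at most $D^{\gamma+O(1/n)}\le CD^\gamma$. Assign $e$ to such an index $i$.

For each $i$, take a maximal vertex-disjoint family among the balls $B(y_e(a_i),b_i)$ with $e$ assigned to $i$. The concentric balls of radius $a_i+2b_i+1$ contain all edges assigned to $i$. The vertices of the small balls have distance from $v$ in $(r-Mt,r-t]$, so their edges lie in $\Sigma(Mt)\setminus\Sigma(t)$. Summing over the $N\le2n$ indices proves (4). ∎

### A.2 Proof of Lemma 8

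We adapt the greedy argument of Mehta et al. Put $\eta=\epsilon/3$ and $\lambda=(\eta/4)^{1/\delta_0}$. Lemma 7 gives $V(v,(1+\lambda)r)\le(1+\eta)V(v,r)$.

Split $\mathcal R(A)$ into at most $1/\eta$ classes, within which sizes differ by at most $\eta A$. In each class, repeatedly select a remaining ball $B(v_i,r_i)$ of largest radius, and discard all balls centered within $\lambda r_i$ of $v_i$. The selected ball and a ball it discards both lie in $B(v_i,(1+\lambda)r_i)$. They miss at most $\eta A$ and $2\eta A$ of its edges, respectively, so they differ in at most $\epsilon A$ edges.

Within a class, the balls $B(v_i,\lambda r_i/2)$ are vertex-disjoint. Put $r_i'=\max(1,\lfloor\lambda r_i/2\rfloor)\ge\lambda r_i/4$. Since $V(v,1)\le D\deg v$, the degrees in the $i$th ball sum to at least
$$V(v_i,r_i')/D\ge D^{-1-\log_2(8/\lambda)}A/2.$$
Thus at most $4\eta^{-1}D^{1+\log_2(8/\lambda)}|E|/A$ balls are selected in total, which gives the claim. ∎

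### A.3 Proof of Lemma 9

We use chaining and the inequality of Laurent and Massart (2000), in the signed form proved by Mehta et al. Under the null, for real coefficients $c_e$ and $u>0$,
$$\mathbb P\Big(\Big|\sum c_e(Z_e^2-1)\Big|>2\|c\|_2\sqrt u+2\|c\|_\infty u\Big)\le2e^{-u}.\tag{5}$$
There are at most $(2|E|)^2$ distinct balls. So Lemma 8 also holds with the exponent $\kappa=\min\{\kappa_0,3\log(2|E|)\}+C'_\alpha$, where $C'_\alpha\ge1$ will be taken large.

Fix $A=2^{-k}|E|\ge\max(1,\log^2|E|)$, and put $\ell=\log(|E|/A)$ and $p=\ell+\kappa$. Let $J\ge1$ be the first index with $2^Jp\ge2\log(2|E|)$. For $j<J$, take nets $\mathcal N_j$ of accuracy $\epsilon_0=\kappa/p$ and $\epsilon_j=\exp(-2^jp/\kappa)$ for $j\ge1$. Let $\mathcal N_J=\mathcal R(A)$. Then $\log|\mathcal N_j|\le2^{j+1}p$. Write $\pi_jR$ for a member of $\mathcal N_j$ nearest to $R$.

**Increments.** By (1), the coefficients of $L_{\pi_jR}-L_{\pi_{j-1}R}$ satisfy $\|c\|_2^2=2d(\pi_jR,\pi_{j-1}R)\le8\epsilon_{j-1}$ and $\|c\|_\infty\le\sqrt{2/A}$. Apply (5) to all such pairs with $u_j=2^{j+2}p$. Outside an event of probability $C2^{-k}e^{-\kappa}$, the increments along every chain sum to at most
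$$C\sum_{j=1}^J\sqrt{\epsilon_{j-1}u_j}+\frac{C2^Jp}{\sqrt A}\le C\sqrt\kappa+C_\alpha.$$

**First net.** Take $u_0=\log|\mathcal N_0|+2\log(k+1)+\kappa$. Then
$$u_0\le\ell+C\kappa\log(2p/\kappa)\le\ell+C\sqrt{\kappa p},$$
so $\sqrt{u_0}\le\sqrt\ell+C\sqrt\kappa$. By (5), $\max_{\mathcal N_0}L_R\le2\sqrt\ell+C\sqrt\kappa+C_\alpha$ outside an event of probability $2e^{-\kappa}/(k+1)^2$.

On $\mathcal R(A)$ we have $2\sqrt\ell\le\operatorname{pen}(R)$. The failure probabilities, summed over $k$, are at most $Ce^{-\kappa}\le\alpha$. This bounds $q_\alpha$.

Finally, suppose $\Lambda_R=\operatorname{pen}(R)+x$ with $R\in\mathcal R^*$. Then $L_R$ has mean $\Lambda_R$ and variance $2+4\Lambda_R/\sqrt{|E(R)|}\le10+4x$. For $x>\max(q_\alpha,0)$, Chebyshev's inequality bounds the Type 2 error of the scan by $(10+4x)/(x-q_\alpha)^2$. This bounds $x_\alpha$. ∎

### A.4 An Extremal Volume Profile

Proposition 10 needs a profile for which both moves in A.1 are tight. Define
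$$g(t)=\max\Big\{\frac{1+t}5,\ \min\Big(\frac{16t}{15},\frac{1+2t}3,\frac{1+t}2\Big)\Big\},\qquad
\phi(t)=\begin{cases}g(t),&0\le t\le1,\\ \frac{15}8\,g(t-\frac12),&1\le t\le2,\\ \Gamma\,g(\frac{t-1}2),&t\ge2.\end{cases}$$
The function $g$ is convex on $[0,\frac12]$ and concave on $[\frac12,\infty)$. The function $\phi$ is continuous, with breakpoints $\frac3{13},\frac56,1,\frac43,\frac32,2,\frac83,3$ and successive pieces
$$\tfrac{1+t}5,\quad\tfrac{16t}{15},\quad\tfrac{1+2t}3,\quad2t-1,\quad\tfrac{5t}4,\quad\tfrac{15(1+2t)}{32},\quad\Delta(t-1),\quad\tfrac{\Gamma t}3,\quad\tfrac{\Gamma(1+t)}4.$$
Put $\Phi(a,b)=a\phi(b/a)$ for $a>0$, $b\ge0$, and put $f=\phi/g$ on $[0,2]$.

**Lemma 13.**

*(a) $\Phi$ is Lipschitz, and $\Phi(a',b')\le\Phi(a,b)$ whenever $|a-a'|+b'\le b$. Also $\frac15\le\phi(t)/(1+t)\le\frac\Gamma4$, and $f$ is nondecreasing with $1\le f\le\frac{25}{16}<\Delta$.*

*(b) $\phi(2t)\le\Delta\phi(t)$.*

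*(c) $\Gamma g(t)\le\phi(1+2t)$, with equality for $t\ge\frac12$.*

*(d) $f(t)g(\beta)\le\phi(1+\beta-\beta/t)$ for $1\le t\le2$ and $0\le\beta\le t$.*

*Proof.* (a) Each piece $u+vt$ of $\phi$ has $|u|\le v\le3$. Hence $|\partial_a\Phi|\le\partial_b\Phi\le3$, and $\phi(t)/(1+t)$ is nondecreasing. Note that $f=1$ on $[0,1]$ and $f=2\phi/(1+t)$ on $[1,2]$.

(b) There are four ranges.

- For $t\le\frac12$, we have $g(2t)\le2g(t)$, since the pieces of $g$ have nonnegative intercepts.
- For $\frac12\le t\le1$, we have $\phi(2t)\le\min\{\frac52t,\frac{15}{32}(1+4t)\}\le\min\{\frac52t,\frac{25}{32}(1+2t)\}=\Delta\phi(t)$.
- For $1\le t\le2$, equality holds by definition.
- For $t\ge2$, the claim reads $\frac{1+2t}4\le\min\{\frac54(t-1),\frac{25}{32}t,\frac{75}{128}(1+t)\}$, which is true.

(c) Equality for $t\ge\frac12$ is the definition. On $[0,\frac12]$ we need $\Delta g(t)\le g(2t+\frac12)$. The left side is convex and the right side is concave. At the endpoints, $\frac{15}{32}\le\frac8{15}$ and $\frac54=\frac54$.

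(d) The left side is at most $\phi(t)(1+\beta)/(1+t)$, which is linear in $\beta$. The right side is concave in $\beta$, because $\phi$ is concave on $[1,2]$. These two functions agree at $\beta=t$, and at $\beta=0$ we have $\phi(t)/(1+t)\le1=\phi(1)$. ∎

Now consider the convex cone
$$\Omega=\{(a,b,h):b\ge0,\ h\ge0,\ b+2h\le2a\},\qquad\|(a,b,h)\|=\max(|a|+|b|,|h|).$$
On $\Omega$ the norm equals $|\omega|:=a+b$. Define
$$P(\omega)=a\,g(b/a),\qquad P(0)=0,\qquad U(\omega,\rho)=\Phi(a,b+\rho).$$
The function $P$ is Lipschitz and lies between $|\omega|/5$ and $|\omega|/2$. Define a weight by $w(0)=\Gamma$, by $w=f(b/a)$ on the rest of the *floor* $\{h=0\}$, and by $w=1$ elsewhere.

In the construction, $h$ will be the depth below the thick sphere. Up to normalization, $P^n$ will count the strands that merge at a point, and $w^n$ will be the mass per strand.

A *$\rho$-route* from $\omega$ is a pair $(\omega',\omega'')\in\Omega^2$ with $\|\omega-\omega'\|+\|\omega'-\omega''\|\le\rho$. Its *value* is $P(\omega')w(\omega'')$.

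**Lemma 14.** *Let $\omega\ne0$ and $\rho>0$. Every $\rho$-route has value at most $U(\omega,\rho)$. Some $\rho$-route has value at least $U(\omega,2\rho)/\Delta$. It can be chosen with $|\omega'|\ge|\omega|$ and with either $\omega''=0$, or $\omega''=\omega'$ and $|\omega'|=|\omega|+\rho$.*

*Proof.* For the upper bound, assume $\omega'\ne0$, and put $u=\|\omega'-\omega''\|$ and $\beta=b'/a'$. By (a), it suffices to bound the value by $\Phi(a',b'+u)$.

If $\omega''=0$, this is (c). If $w(\omega'')\le f(\beta)$, the value is at most $\Phi(a',b')$. Otherwise $\omega''$ lies on the floor and $t=b''/a''>\max(1,\beta)$. The function $a-b/t$ is 1-Lipschitz and vanishes at $\omega''$. So $u\ge a'(1-\beta/t)$, and (d) applies.

For the lower bound, write $q=a+b$ and set
$$\omega_s=\begin{cases}(a,\ b+s,\ \max(h-s,0)),&b+s\le2a,\\ \frac{q+s}3\,(1,2,0),&b+s>2a.\end{cases}$$
Then $\omega_s\in\Omega$, $\|\omega_s-\omega\|=s$, $|\omega_s|=q+s$ and $P(\omega_s)=a\,g((b+s)/a)$. If $\rho\le2q$, take $\omega'=\omega''=\omega_\rho$.

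- If $\rho<h$, then $b/2+\rho\le a$. The value is at least $\Phi(a,b/2+\rho)$, and (b) applies.
- If $h\le\rho\le2a-b$, the value is $\Phi(a,b+\rho)$, and (b) applies.
- If $2a-b<\rho\le2q$, the value is $\Delta(q+\rho)/3$. By (2) and (a), $\Delta^2(q+\rho)/3\ge\Gamma(q+2\rho)/4\ge U(\omega,2\rho)$.

If $\rho>2q$, take $\omega'=\omega_{(\rho-q)/2}$ and $\omega''=0$. By the equality in (c), the value is $\Phi(a,b+\rho)$, and (b) applies. ∎

### A.5 Proof of Proposition 10

**Step 1: a base graph.** Let $L=\lceil(15/8)^n\rceil$ and $Q=2^L$. Choose a maximal set of rational points in
$$\{\omega\in\Omega:1\le|\omega|\le Q,\ h\ge|\omega|/n^3\}$$
subject to $\|u-v\|\ge\min(|u|,|v|)/n^3$ for distinct $u,v$. These are the *base vertices*. There are $\lesssim1$ of them in each dyadic range of norms. Every $\omega\in\Omega$ with $1\le|\omega|\le Q$ is within $C|\omega|/n^3$ of one.

Join $u$ and $v$ when $\|u-v\|\le\max(|u|,|v|)/n$, by an edge of length
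$$\max\{(1-1/n)\|u-v\|,\ |h(u)-h(v)|\}.$$
The resulting distance $d_0$ satisfies
$$\big|d_0(u,v)-\|u-v\|\big|\le C\max(|u|,|v|)/n.\tag{6}$$
The lower bound on $d_0$ is immediate. For the upper bound, traverse the segment $uv$ in steps of length $|\omega|/(2n)$ from the current point $\omega$, and round each point to a base vertex.

If $|u|\le Q/2$, rounding $u+\frac{|u|}{2n}(1,0,1)$ gives an *ascending* edge at $u$, meaning one whose length equals its gain in $h$. Join each $u$ with $|u|>Q/2$ to a new vertex $z$, by an edge of length $2Q-h(u)$. Join $z$ to the root $o$ by a *stalk* of length $98Q$. Extended by $h(z)=2Q$, the function $h$ is 1-Lipschitz. Following ascending edges therefore gives the exact formula
$$\operatorname{dist}(o,u)=100Q-h(u).\tag{7}$$

**Step 2: strands.** We take many copies of the base and identify them hierarchically, in the manner of Laakso (2000). Put
$$\tau(x)=\max\Big\{0,\ \min\Big(n,\log_2\frac xn,\log_2\frac Q{nx}\Big)\Big\},\qquad F(x)=\exp\Big(-\int_x^\infty\tau(y)\frac{dy}y\Big).$$
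The function $F$ is nondecreasing, constant on $(0,n]$, and equal to one on $[Q/n,\infty)$. Since $\tau$ is 1-Lipschitz in $\log_2x$,
$$F(x)\asymp F(\sigma)(x/\sigma)^{\tau(\sigma)}\quad\text{for }x\asymp\sigma.\tag{8}$$

Let $k(v)=\lfloor-\log_2F(P(v))\rfloor$ and $k(z)=k(o)=0$. Over each $v$, place one vertex $(v,I)$ for every half-open dyadic interval $I\subseteq[0,1)$ of length $2^{-k(v)}$. Over each edge $uv$, join $(u,I)$ to $(v,J)$ whenever $I\cap J\ne\emptyset$, keeping the length. Formula (7) persists.

For $r<Q$, the intervals $J$ with $(v'',J)$ within distance $r$ of $(v,I)$ have total length between $F^*$ and $2F^*$, where
$$F^*=\max\{F(P(v')):d_0(v,v')+d_0(v',v'')\le r\}\tag{9}$$
and an empty maximum is zero. For the upper bound, consecutive intervals along a path are nested, so they all lie in the largest one, which is an ancestor of $I$. For the lower bound, travel to some $(v',I')$ along intervals containing a fixed point of $I$. Then continue along intervals containing any chosen point of $I'$.

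**Step 3: masses and recursion.** Call $v$ a *floor vertex* if $h(v)\le|v|/n$, and write $f(v)=f(b/a)$. Give base edges and floor vertices the weights
$$\pi(uv)=D_0^{-1}(\Delta/\Gamma)^{\tau(\min(|u|,|v|))},\qquad\pi(v)=(f(v)/\Gamma)^{\tau(|v|)}.$$
Edges at $z$, including the stalk, have weight $D_0^{-1}$. The edge from $(u,I)$ to $(v,J)$ receives mass $|I\cap J|\pi(uv)$.

For $t\ge1$, let $X(t)$ be a uniform unit segment rooted at one end. For $t<1$, take the network just built and put $h_v=h(v)/(100Q)$. At each $(v,I)$ over a floor vertex, attach by its root a *child*: a copy of $X(t/h_v)$ with lengths multiplied by $h(v)$ and with total mass $|I|\pi(v)$. Dividing all lengths by $100Q$ and all masses by their total $Z$ gives $X(t)$. The recursion is finite because $h_v\le1/100$.

Only $O(n)$ dyadic scales have $\tau<n$. There are at most $L$ others, and $L(\Delta/\Gamma)^n\le2$. As $f\le\Delta$, it follows that
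$$\sum\pi(uv)\lesssim1/D_0,\qquad\sum\pi(v)\lesssim1.\tag{10}$$
Fix a floor vertex $v_0$ with $|v_0|\le2$. It has $\pi(v_0)=1$, so $1\le Z\lesssim1$.

After normalization, the stalk has length $0.98$ and mass $\gtrsim1/D_0$. By induction, every other point is within $0.03$ of $z$. This gives the radius bound and (3), with constants independent of $t$.

**Step 4: the shell.** Let $p_v=\pi(v)/Z$. By (7), the shell mass $\zeta(t)$ satisfies $\zeta(t)=\sum_vp_v\,\zeta(t/h_v)$ for $t<1$, and $\zeta(t)=1$ for $t\ge1$. Using (10), $h_{v_0}\le2^{-L}$ and $L\Gamma^{-n}\ge1/D_0$, we get
$$\sum_vp_vh_v^{-\delta_1}\ge1-\frac{n^C}{D_0}+n^{-C}L\delta_1\log2\ge1$$
when $C_0$ is large.

Let $h_*=\min_vh_v$. Induction now gives $\zeta(t)\ge(h_*t)^{\delta_1}$ for $t\le1/h_*$. Since $h_*\ge1/(100n^3Q)$ and $L\delta_1\to0$, we have $h_*^{\delta_1}=1-o(1)$, as required.

**Step 5: doubling.** We work before normalization and use induction on the recursion. If $x$ lies in a child and $B(x,2\rho)$ avoids that child's root, the induction hypothesis applies directly. In all other cases we prove a ratio $\lesssim D_0$ without it, so the constants do not accumulate.

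Call the edges and children *pieces*. The *size* $\lambda$ of a piece is its length, or $h(v)$ for a child. Every child met by $B(x,2\rho)$ now has its root in that ball. So (3) gives two facts.

- **(P1)** $B(x,2\rho)$ captures a fraction at most $8\rho/\lambda$ of the mass of any piece.
- **(P2)** $B(x,\rho)$ captures a fraction $\gtrsim\min(1,\rho/\lambda)$ of the piece containing $x$ if it is an edge, and $\gtrsim\min(1,\rho/\lambda)/D_0$ if it is a child.

Unless $x$ lies on an edge at $z$, let $(v,I)$ be an endpoint or the root of its piece, and put $\sigma=|v|+\rho$. This vertex is within $2|v|/n$ of $x$.

*Near the top.* Suppose $x$ is on an edge at $z$, or $\sigma\ge Q/10$. Call a piece *high* if it is incident to $z$ or to a vertex over a base vertex of norm at least $Q/1000$. There are $\lesssim1$ high pieces. Each has size $\gtrsim Q$, and mass $1/D_0$ (edges) or $1$ (children).

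If $\rho\le Q/100$, only high pieces are met, and (P1) and (P2) suffice. If $\rho>Q/100$, then $\mu(B(x,\rho))\gtrsim1/D_0$, either by (P2) or by following ascending edges until a high edge has been traversed. As $Z\lesssim1$, this also suffices.

*Away from the top.* Now let $\sigma<Q/10$, so that $B(x,2\rho)$ involves only base vertices of norm at most $3\sigma$. Write
$$\tau=\tau(\sigma),\qquad U=U(v,2\rho)\asymp\sigma,\qquad\Psi=F(\sigma)\Big(\frac U{\Gamma\sigma}\Big)^\tau.$$
By (8) and $\tau\le n$,
$$F\big((1+O(1/n))\,U/y\big)\asymp(\Gamma/y)^\tau\,\Psi\qquad(1\le y\le\Delta\Gamma).\tag{11}$$
Changing $\rho$ by $O(\sigma/n)$ changes $U$ by a factor $1+O(1/n)$. It remains to prove
$$\mu(B(x,2\rho))\lesssim\frac\rho\sigma\Psi,\qquad\mu(B(x,\rho))\gtrsim\frac\rho\sigma\cdot\frac\Psi{D_0}.\tag{12}$$

*The upper bound in (12).* Each piece met is incident to some $(v'',J)$ within $2\rho+O(\sigma/n)$ of $(v,I)$. For each $v''$, let $v'$ attain the maximum in (9). By (6), $(v',v'')$ is a $(2\rho+O(\sigma/n))$-route from $v$. It remains one if $v''$ is moved by $O(\sigma/n)$. We apply Lemma 14 and (11) in three ways.

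- If $|v''|\le\sigma/n$, move $v''$ to $0$. This gives $F(P(v'))\lesssim\Psi$. By (10), all such $v''$ together contribute $\lesssim\Psi$. They occur only when $\rho\ge\sigma/4$.
- If $|v''|>\sigma/n$, then $\tau(|v''|)=\tau+O(\log n)$. Edges at $v''$ have weight $\lesssim\Delta^{\tau-n}\Gamma^{-\tau}\le\Gamma^{-\tau}$, while $F(P(v'))\lesssim\Gamma^\tau\Psi$. So the edges met there have mass $\lesssim\Psi$.
- If moreover $v''$ is a floor vertex, move it to $h=0$. This gives $F(P(v'))\lesssim(\Gamma/f(v''))^\tau\Psi$. So the children met there have mass $\lesssim\Psi$.

The last two cases involve $\lesssim1$ base vertices, and their pieces have size $\gtrsim\sigma$. Thus (P1) supplies the factor $\rho/\sigma$.

*The lower bound in (12).* Let $C_1$ be a large absolute constant. Suppose first that $\rho\le C_1\sigma/n$ or $\sigma\le n$. Then
$$\Psi\asymp F(P(v))\,(f(v)/\Gamma)^\tau.$$
In the first case this holds because $U=(1+O(1/n))f(v)P(v)$. In the second it holds because $\tau=0$ and $F$ is constant on $(0,n]$. As $f\le\Delta$, the piece containing $x$ has mass $\gtrsim\Psi/D_0$ if it is an edge, and $\gtrsim\Psi$ if it is a child. Now apply (P2).

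Otherwise, take the $(\rho-C_1\sigma/n)$-route $(\omega',\omega'')$ from $v$ given by Lemma 14. Round $\omega'$ to a base vertex $v'$. Put $v''=v_0$ if $\omega''=0$, and $v''=v'$ if not. By (6), (9) and (11), the ball $B(x,\rho)$ contains all pieces at vertices $(v'',J)$, for a set of intervals $J$ of total length
$$\gtrsim\Big(\frac\Gamma{\Delta\,w(\omega'')}\Big)^\tau\Psi.$$

- If $\omega''$ has positive depth, use the edges. They have weight $\gtrsim D_0^{-1}(\Delta/\Gamma)^\tau$.
- If $\omega''\ne0$ lies on the floor, then $v''$ is a floor vertex and $f(v'')=(1+O(1/n))w(\omega'')$. Use the children, which have weight $\gtrsim(w(\omega'')/\Gamma)^\tau$.
- If $\omega''=0$, use the children, which have weight one.

Since $\Delta^\tau\le D_0$, each case gives mass $\gtrsim\Psi/D_0$. This proves (12) and the proposition. ∎

### A.6 Proof of Lemma 11

Multiply all densities by a large constant and round them up to integers $W_e+1\ge2$. This changes the measure, apart from scaling, by a factor at most $1+\eta$. Call the new measure $\mu'$.

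Replace an edge $e$ of length $\ell_e$ by a chain of $N\ell_e/(2W_e)$ square grids of side $W_e$, joined at opposite corners. Every vertex of the chain lies on a geodesic between its ends. Project it to $e$ according to its distance from an end. A grid has length $2W_e$ and has $2W_e(W_e+1)$ edges. Properties 1–3 follow.

If $v$ projects to $y$, then
$$V(v,r)=N\mu'(B(y,r/N))+O(1),$$
where the error may depend on $X$ and the $W_e$, but not on $N$, $v$ or $r$. So doubling holds with constant $4D$ for all $r\ge r_0$, with $r_0$ independent of $N$.

For smaller radii, let $x$ be an endpoint of an edge $e$ of $X$. Apply doubling with radius $\rho$ at the point of $e$ at a small distance $\rho$ from $x$. The densities of the edges at $x$ then sum to at most $2D$ times that of $e$. Hence $\deg x\le2D$ and $\sum_{e'\ni x}\max(1,W_{e'}/W_e)\le CD$.

For $r<r_0$ and large $N$, a ball of radius $2r$ contains at most one vertex of $X$. Within the chain replacing $e$, a ball of radius $r$ has $\asymp r\min(r,W_e)$ edges. The preceding bound thus gives doubling with constant $CD$. All degrees are at most $4D$. ∎

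### A.7 Proof of Theorem 12

We give a construction with two integer parameters $K\ge2$ and $M\ge1$, both needed in A.8.

Let $k$ be the largest multiple of 10 with $m:=k^2\le1/(n\delta_1)$. Then $m\gtrsim\Gamma^n$ and $k\le D_0$. Put $s=K^{-m}$ and $X=X(s)$. The shell of $X$ has mass at least $(1-o(1))K^{-1/n}\ge1/K$. Choose rationals $0=t_1<\dots<t_K=s$ such that each *layer* $\{1-t_{j+1}<\operatorname{dist}(o,\cdot)\le1-t_j\}$ has mass at least $K^{-2}$.

**The network.** A *unit* consists of the following parts.

- There are $m$ *lanes*, each a copy of $[0,200]$, grouped into $k$ bundles of $k$. A copy of $X$ is attached by its root at position 200 of each lane.
- At each position $x\in s\mathbb Z\cap[0,180]$, each bundle has a *hub*, joined by *spokes* to position $x$ on its $k$ lanes.
- At each of the $K^m$ such positions with $x<1$, a *center* $c_x$ is joined to the $k$ hubs there by *trunks* of length $100s$.

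Label the centers bijectively by patterns $\xi\in\{1,\dots,K\}^m$. At the position labelled $\xi$, the spoke to lane $i$ has length $s+t_{\xi_i}$. All other spokes have length $s$. Lanes and spokes have density $1/n$, and trunks have density $k/n$.

Attach $M$ units by their centers $c_0$, at spacing 1000, to a *backbone* segment of length $1000M$ and density $m/n$. The mass outside the copies of $X$ is $O(m/n)$ per unit.

**Its balls.** From $c_x$, the direct route to the end of lane $i$ has length $101s+t_{\xi_i}+200-x$. Entering another lane first requires at least three spokes, so the direct route is shortest. Therefore the ball
$$R_\xi=B(c_x,\ 101s+201-x)$$
meets the $i$th copy of $X$ exactly in $\{\operatorname{dist}(o,\cdot)\le1-t_{\xi_i}\}$. It contains all lanes of its unit and meets no other unit.

**Doubling.** Take a point $y$ and a radius $\rho$ at most the diameter. If $B(y,2\rho)$ lies inside a copy of $X$, Proposition 10 applies. Otherwise, by (3), each copy contributes at most $8\rho$ to its mass. Since position is 1-Lipschitz, we get the following upper bounds on contributions to $\mu(B(y,2\rho))$.

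| Part of the network | Contribution at most |
|---|---|
| One lane, with its spokes and its copy of $X$ | $C\rho$ |
| One bundle, with its trunks | $Ck\rho$ |
| Everything | $Ck^2\rho$ |

If $y$ is on the backbone or $\rho\ge1000$, the backbone gives $\mu(B(y,\rho))\gtrsim k^2\rho$. Otherwise there are three cases.

1. *$B(y,2\rho)$ contains a center.* Either $y$ is on a trunk and $\rho\le200s$, or $B(y,\rho/2)$ contains a hub. Indeed, off the trunks, the distance to the nearest hub is at most a quarter of the distance to the nearest center. Either way, $\mu(B(y,\rho))\gtrsim k\rho$.
2. *It contains no center, but it contains a hub or $y$ is on a trunk.* Then it lies in one bundle. The ball $B(y,\rho)$ contains a path of length $\rho/2$ outside the copies of $X$, so its mass is $\gtrsim\rho$.
3. *Neither holds.* Then it involves only one lane. We have $\mu(B(y,\rho))\gtrsim\rho/D_0$, by (3) if $y$ is in a copy of $X$, and as in case 2 if not.

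So the network is $n^CD_0$-doubling. Apply Lemma 11 with $\eta=1/n$ and $N$ large, making all the radii above integral. This gives graphs in $\mathcal G(n^C\Delta^n)$.

Given $D$, take the largest $n$ with $n^C\Delta^n\le D$. Since $\Gamma=\Delta^\gamma$,
$$1/\delta_1\ge m\ge D^\gamma/\log^{C'}D\tag{13}$$
for an absolute constant $C'$. For $K=2$, each shell has mass $1-o(1)$. Taking $M=1$, and letting $F_i$ be the edges of the $i$th shell, proves the theorem. ∎

### A.8 Proof of Theorem 6

Lemmas 7–9 and (1) give one direction of each estimate. We prove the others, with $n$ and $m$ as in (13).

**Decay.** Apply Lemma 11 to $X(t)$ with $t$ rational. For large $N$,
$$V(o,N)-V(o,N-Nt)\ge\tfrac14t^{\delta_1}V(o,N).$$
Letting $t\to0$ gives $\delta(D)\le\delta_1$.

**Covering.** Take $M=1$ in A.7. Any two of the $K^m$ balls $R_\xi$ differ on a layer, hence on at least $|E|/(4mK^2)$ edges. By (1), no region is within $\epsilon=1/(20mK^2)$ of two of them.

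Each $R_\xi$ contains the lanes and so has at least $c|E|/n$ edges. Thus for some $A\ge c|E|/n$,
$$N(A,\epsilon)\ge\frac{K^m}{C\log n}.$$
Letting $K\to\infty$ with $D$ fixed gives $\kappa(D)\ge m/2$.

**Testing.** We use the second moment method (Ingster and Suslina, 2003; Addario-Berry et al., 2010). Take $K=2$ and $M=\lceil e^{3m/10^4}\rceil$. Every shell has the same number $\nu$ of edges, and $|E|=(1+o(1))Mm\nu$.

Divide the shells of each unit into groups of 100. Choose a unit uniformly, and then one shell uniformly and independently from each of its groups. On the chosen shells, let $\theta_e=\pm(2/\nu)^{1/4}$ with independent fair signs. Set $\theta_e=0$ elsewhere.

Some ball $R$ contains the chosen shells and no others. It has between $m\nu/100$ and $m\nu/50$ edges, and it belongs to $\mathcal R^*$ when $N$ is large. For large $D$,
$$\Lambda_R\ge\frac{\sqrt m}{10},\qquad\operatorname{pen}(R)\le2\sqrt{\log(200M)}\le\frac{\sqrt m}{25}.$$

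Let $\mathcal L$ be the likelihood ratio of this mixture against the null. Let $Y$ be the number of shells shared by two independent draws $\theta,\theta'$. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb E_0\mathcal L^2=\mathbb E\,e^{\langle\theta,\theta'\rangle}\le\mathbb E\,e^Y\le1+\frac1M\Big(1+\frac{e-1}{100}\Big)^{m/100}\le1+e^{-m/10^4}.$$
So for every test, the Type 1 error and the worst Type 2 error sum to at least $1-o(1)>2\alpha$. Hence $x_\alpha(G)\ge0.06\sqrt m$. Lemma 9 then gives $q_\alpha(G)\ge0.03\sqrt m-C_\alpha$, and (13) completes the proof. ∎
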